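# GENERIC CONVERGENCE OF THE ITERATES OF PATTERN SEARCH ALGORITHMS FOR BOUND CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Torczon proved that pattern search for bound constrained problems has a stationary limit point when the objective is continuously differentiable and the initial level set is compact. We show that much more is true for a generic objective, with no change to the algorithms. For every objective in an explicit dense $G_\delta$ subset of $C^1(\mathbf R^n)$, the step length parameter tends to zero in every run with bounded iterates. If the generating matrices are also bounded, the entire sequence converges to a single Karush–Kuhn–Tucker point. Neither complete polling nor sufficient decrease is required. Under the same two boundedness assumptions, convergence is r-linear for almost every scaling of the pattern, provided that at each stationary point the Hessian exists and its reduced part has no vanishing principal minor. Saddle points and step expansions are allowed. A cubic example shows that nonsingularity of the reduced Hessians is not enough.

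**Key words.** bound constrained optimization, pattern search, simple decrease, convergence of iterates, generic properties, linear convergence

**AMS subject classifications.** 90C56, 65K05

## 1. Introduction.

This paper concerns the full sequence of iterates produced by a pattern search method for the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& \ell\le x\le u,\end{array}\tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$, $\ell<u$, and infinite bounds are permitted. Let $P$ be the projection onto the feasible region $\Omega$, and let $q(x)=P(x-\nabla f(x))-x$. A feasible $x$ is stationary exactly when $q(x)=0$.

Building on [14], Lewis and Torczon proved that $\liminf\|q(x_k)\|=0$ if $f$ is continuously differentiable near the initial feasible level set and that set is compact [10, Theorem 4.2]. They obtained $\lim\|q(x_k)\|=0$ under three further hypotheses [10, Theorem 4.3]:

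1. the generating matrices are bounded;
2. polling is complete, so that an accepted step is at least as good as every feasible step of the core pattern;
3. the step length parameter $\Delta_k$ tends to zero.

Neither theorem asserts that the iterates converge.

We prove that for generic $f\in C^1$ the third hypothesis holds automatically, the second can be dropped, and the iterates converge. A single generic class serves for all bounds, starting points, and algorithmic parameters. This follows from a theorem, valid for every objective admitted in [10], that describes the set of limit points when convergence fails. Under a second-order condition, also generic, we prove that with bounded generating matrices the whole sequence converges r-linearly for almost every scaling of the pattern.

Some restriction on $f$ is unavoidable. Audet and Dennis [3] identified a class of limit points that are always stationary, but Audet [2] constructed $C^1$ examples with infinitely many limit points, some of them nonstationary. There can be infinitely many limit points even under the three hypotheses above [1]. Our results show that such objectives are exceptional.

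The closest positive result we know is that of Dolan, Lewis, and Torczon [6]; see also [9]. They treat unconstrained problems near a minimizer with positive definite Hessian, with step lengths that eventually do not increase. They obtain local convergence, and an r-linear rate along the unsuccessful iterations. Our rate holds along all iterations and allows bounds, expansions, and indefinite Hessians.

Stronger conclusions are also known when the acceptance rule is changed. Sufficient decrease gives $\Delta_k\to0$ [7, 9], stationarity of all limit points for suitable methods [7, 11], and a linear rate for strongly convex objectives [5]. The exclusion regions of [4] also force the step lengths to zero. We keep the original rule. To our knowledge, generic convergence of its iterates has not been proved before.

## 2. Motivation.

We begin with an example of what must be excluded. It is in the spirit of the cycling examples of Powell [12] and Audet [2], but the objective is a cubic polynomial:

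$$\begin{array}{ll}\text{minimize}& f(y,z,r,t)=z^2+yz+r+t+\tfrac14(2r-t)y^2\\ \text{subject to}& -1\le y,z\le1,\quad 0\le r,t\le 1.\end{array}\tag{2.1}$$

The partial derivatives in $r$ and $t$ are positive on the feasible region. It follows that the stationary points are the origin and $\pm(1,-\frac12,0,0)$. Each satisfies strict complementarity and has a nonsingular reduced Hessian.

Fix $b\in[\frac34,1]^4$ and apply coordinate search with steps $\pm\Delta_kb_ie_i$. Try the variables in the order $y,r,t,z$, the positive step first, and accept the first feasible improvement. Keep $\Delta_k$ after a success and divide it by $3$ after a failure. Write $x(\Delta)=(0,0,b_3\Delta/2,b_4\Delta/2)$, and start at $x(1)$ with $\Delta_0=1$.

Suppose the search is at $x(\Delta)$ with parameter $\Delta$. Since $2r-t>0$, every trial step is infeasible or uphill, and the parameter becomes $\Delta'=\Delta/3$. The following moves then occur.

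1. The variable $r$ drops to $b_3\Delta'/2$, so that $2r-t=(2b_3-3b_4)\Delta'/2<0$.
2. The variable $y$ increases, one step at a time, until it is within $b_1\Delta'$ of $1$.
3. The variable $t$ drops to $b_4\Delta'/2$, so that $2r-t>0$ again.
4. The variable $y$ returns to $0$.

The search is now at $x(\Delta')$ with parameter $\Delta'$, and the cycle repeats. Thus $\Delta_k\to0$, and the limit points are the points $(y,0,0,0)$ with $0\le y\le1$. At such a point $\|q\|=y$, so $\limsup\|q(x_k)\|=1$.

The search travels back and forth at almost no cost because it follows a set on which $f$ is constant and the derivative in the direction of travel vanishes. We shall see that, with bounded generating matrices and $\Delta_k\to0$, such a set is present whenever the iterates fail to converge.

**Notation.** Norms are Euclidean, $g=\nabla f$, and $e_i$ is the $i$th coordinate vector. For $I\subset\{1,\dots,n\}$, $\mathbf R^I$ is the span of $\{e_i:i\in I\}$. The submatrix of $H$ with rows $I$ and columns $I'$ is $H_{II'}$. "Null" and "almost every" refer to Lebesgue measure.

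## 3. Pattern search methods.

We use the class of methods defined in [10, section 3].

### 3.1. The pattern.

Fix a nonsingular $B\in\mathbf R^{n\times n}$. The generating matrix at iteration $k$ is an integer matrix $C_k=[\,M_k\ \ {-M_k}\ \ L_k\,]$. Here $M_k$ comes from a finite set of nonsingular matrices, $BM_k$ is diagonal, and $L_k$ has a zero column.

We call the diagonal $b$ of $BM_0$ the *scaling* of the method. With $S=\operatorname{diag}(b)$, every column of $BC_k$ belongs to

$$\mathcal L=B\mathbf Q^n=S\mathbf Q^n .$$

Let $E$ be the set of nonzero columns of all the matrices $BC_k$. The method has *bounded patterns* if the columns of the $C_k$ are uniformly bounded, in which case $E$ is finite. We denote by $\zeta>0$ the least norm of a nonzero vector in $B\mathbf Z^n$.

### 3.2. The exploratory moves and the updates.

Fix a rational $\tau>1$, a negative integer power $\theta$ of $\tau$, and a finite set $\Lambda$ of nonnegative integer powers of $\tau$. Put $\lambda=\max\Lambda$. Let $x_0\in\Omega$ and $\Delta_0>0$.

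Iteration $k$ selects a column $s_k$ of $\Delta_kBC_k$ with $x_k+s_k\in\Omega$. If one of the *core points* $x_k\pm\Delta_kBM_ke_i$ is feasible and has a lower value than $x_k$, then $s_k$ must satisfy $f(x_k+s_k)<f(x_k)$. The choice is otherwise arbitrary.

If $f(x_k+s_k)<f(x_k)$, the iteration is *successful*, $x_{k+1}=x_k+s_k$, and $\Delta_{k+1}/\Delta_k\in\Lambda$. Otherwise it is *unsuccessful*, $x_{k+1}=x_k$, and $\Delta_{k+1}=\theta\Delta_k$. A *run* is any infinite sequence $(x_k,\Delta_k)$ obtained in this way.

**ASSUMPTION A.** *The iterates lie in a compact set $X\subset\Omega$, and $f$ is continuously differentiable on an open set $D\supset X$.*

Under the hypotheses of [10, Theorem 4.2], this holds with $X=\{x\in\Omega:f(x)\le f(x_0)\}$.

### 3.3. Results from the existing theory.

The next two lemmas restate the lattice argument of [14, 10] and its consequence in [3]. We prove them in the form we need.

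**LEMMA 3.1.** *For each $K\ge1$ there are a finite set $Z_K\subset\mathcal L$ and an integer $n_K$ with the following property. If*

$$K^{-1}\Delta_a\le\Delta_k\le K\Delta_a\quad\text{and}\quad\|x_k-x_a\|\le K\Delta_a\qquad(a\le k\le a'),$$

*then $(x_k-x_a)/\Delta_a\in Z_K$ for these $k$, and $a'-a\le n_K$.*

*Proof.* The ratios $\Delta_k/\Delta_a$ are among the finitely many powers of $\tau$ in $[K^{-1},K]$. Let $m$ be a common denominator of those powers. Then $(x_k-x_a)/\Delta_a$ lies in the finite set $Z_K=\{z\in m^{-1}B\mathbf Z^n:\|z\|\le K\}$. No pair $(x_k,\Delta_k)$ occurs twice, since between two indices either $f$ decreases or every iteration reduces $\Delta_k$. This bounds $a'-a$. ∎

Following [3], we call $x_*$ a *refined point* if $x_k\to x_*$ and $\Delta_k\to0$ along some subsequence of unsuccessful iterations.

**LEMMA 3.2.** *Under Assumption A, a refined point exists, and every refined point is stationary.*

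*Proof.* A successful iteration has $\zeta\Delta_k\le\operatorname{diam}X$, so $\{\Delta_k\}$ is bounded. If $\inf\Delta_k>0$, Lemma 3.1 with $a=0$ would bound the length of the run. Hence $\inf\Delta_k=0$. The iterations that produce a new smallest value of the parameter are unsuccessful, and $\Delta_k\to0$ along them. Compactness gives a refined point.

Let $x_*$ be any refined point, and suppose $x_{*,i}<u_i$. Along the defining subsequence, the core point in the direction $e_i$ is eventually feasible, and its value is at least $f(x_k)$. The mean value theorem gives $g_i(x_*)\ge0$ in the limit. Similarly, $g_i(x_*)\le0$ if $x_{*,i}>\ell_i$. ∎

## 4. Convergence theory.

Two kinds of sets obstruct convergence. We call $Y\subset\mathbf R^n$ *commensurable* if there is a real $n\times n$ matrix $A$ with $z-y\in A\mathbf Q^n$ for all $y,z\in Y$. We call $Y$ *flat* for $f$ if

$$f(z)=f(y)\quad\text{and}\quad g(y)^T(z-y)=0\qquad\text{for all }y,z\in Y.$$

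Let $Y_*$ be the set of limit points of a run. Under Assumption A, $f$ is constant on $Y_*$, because $f(x_k)$ is nonincreasing.

**THEOREM 4.1.** *Let a run satisfy Assumption A.*

(a) *Either $\Delta_k\to0$, or $Y_*$ contains commensurable sets of every finite cardinality.*

(b) *If $\Delta_k\to0$ and the patterns are bounded, then either $\{x_k\}$ converges to a stationary point of (1.1), or $Y_*$ contains an infinite flat set.*

Put $N=n^2+n+2$. Let $\mathcal G$ be the set of $f\in C^1(\mathbf R^n)$ that have no flat set of $N$ points and are not constant on any commensurable set of $N$ points. This definition involves neither the bounds nor the algorithm. We give $C^1(\mathbf R^n)$ the completely metrizable topology of uniform convergence of functions and gradients on compact sets.

**THEOREM 4.2.**

(a) *Let $f\in\mathcal G$. For any bounds, every run with bounded iterates satisfies $\Delta_k\to0$. If the patterns are also bounded, then $\{x_k\}$ converges to a stationary point of (1.1), and in particular*
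$$\lim_{k\to\infty}\|q(x_k)\|=0 .$$

(b) *If $f\in C^1(\mathbf R^n)$ has a locally Lipschitz gradient, then $f+p\in\mathcal G$ for almost every polynomial $p$ of degree at most $2N$.*

(c) *$\mathcal G$ is a dense $G_\delta$ subset of $C^1(\mathbf R^n)$.*

The proofs are in sections 5.1 and 5.2.

To obtain a rate we use a local condition. Let $x_*$ be a stationary point at which $g$ is differentiable, and set

$$H=\nabla^2f(x_*),\qquad \psi(z)=\tfrac12z^THz,\qquad J=\{i:g_i(x_*)=0\}.$$

The matrix $H$ is symmetric, and $H_{JJ}$ is the *reduced Hessian*. We call $x_*$ *regular* if $\det H_{II}\ne0$ for every nonempty $I\subset J$. Neither definiteness nor strict complementarity is required.

A scaling $b$ is *nonresonant* at $x_*$ if $\mathcal L=\operatorname{diag}(b)\mathbf Q^n$ has the following properties.

- (R1) Every $d\in\mathcal L$ with $g(x_*)^Td=0$ lies in $\mathbf R^J$.
- (R2) If $V$ is a subspace spanned by vectors in $\mathcal L\cap\mathbf R^J$, then no nonzero $w\in V$ has $Hw\perp V$.
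- (R3) There is no set of $2^n+1$ points of $\mathcal L\cap\mathbf R^J$ on which $\psi$ agrees with an affine function.

**THEOREM 4.3.** *Let a run with bounded patterns satisfy Assumption A and have a regular refined point $x_*$. Suppose that at least one of the following holds:*

(i) *$H_{JJ}$ is positive definite, or $J$ is empty;*

(ii) *every vector in $E$ is parallel to a coordinate axis, and $\Lambda=\{1\}$;*

(iii) *the scaling is nonresonant at $x_*$.*

*Then there are $K>0$ and $\gamma\in(0,1)$, which may depend on the run, such that*

$$\|x_k-x_*\|+\Delta_k+\|q(x_k)\|\le K\gamma^k\qquad\text{for all }k.$$

Both regularity and nonresonance are generic.

**COROLLARY 4.4.** *Fix the bounds.*

(a) *Let $f\in C^1(\mathbf R^n)$, and suppose all stationary points of (1.1) are regular. There is a null set of scalings outside of which every run with bounded iterates and bounded patterns converges r-linearly to a stationary point.*

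(b) *For any $f\in C^2(\mathbf R^n)$, the objective $f(x)+v^Tx+\frac\beta2\|x\|^2$ satisfies the hypothesis of* (a) *for almost every $(v,\beta)\in\mathbf R^{n+1}$.*

These results are proved in sections 5.3 and 5.4.

## 5. Proofs of the convergence results.

The main tool describes stretches of a run along which a function varies very little. We will apply it once at the original scale and once after magnifying a neighborhood of a stationary point.

Given index intervals $I_j=\{a_j,\dots,a_j'\}$ and numbers $R_j>0$, put

$$y_k^j=x_k/R_j,\qquad \delta_k^j=\Delta_k/R_j,\qquad Y_j=\{y_k^j:k\in I_j\},\qquad \bar\delta_j=\max_{k\in I_j}\delta_k^j .$$

The *steps* of $I_j$ are the vectors $y_{k+1}^j-y_k^j$ with $a_j\le k<a_j'$. Let $Y$ be the set of limit points of sequences whose $j$th term lies in $Y_j$. Consider the following conditions as $j\to\infty$.

- (W1) All the $Y_j$ lie in a compact subset $X'$ of an open set $U$. There are $F_j,F\in C^1(U)$ with $F_j\to F$ and $\nabla F_j\to\nabla F$ uniformly on compact sets.
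- (W2) The variation $v_j=\sum_{a_j\le k<a_j'}|F_j(y_{k+1}^j)-F_j(y_k^j)|$ tends to zero.
- (W3) For a fixed subspace $W$, the total length of the steps of $I_j$ that are not in $W$ tends to zero.
- (W4) $\delta_{a_j}^j\to0$.

**PROPOSITION 5.1.** *Assume* (W1)–(W4).

(a) *If $\bar\delta_j\not\to0$, then for every $m\ge1$ there are $y\in\mathbf R^n$, $t>0$, and distinct $z_1,\dots,z_m\in\mathcal L\cap W$ such that the points $y+tz_i$ belong to $Y$ and have the same value of $F$.*

(b) *Suppose $\bar\delta_j\to0$, the patterns are bounded, and $\operatorname{diam}Y_j\ge r>0$ for large $j$. Then there are a subspace $V$ spanned by a subset of $E\cap W$, and an infinite subset of $Y$ contained in a translate of $V$, on which $F$ is constant and $\nabla F\perp V$.*

*Proof.* (a) Passing to a subsequence, assume $\bar\delta_j\ge\varepsilon>0$. By (W4), $\lambda>1$. Let $\eta=\varepsilon\lambda^{-m}$. For large $j$, let $c_j'$ be the first index in $I_j$ with $\delta_k^j\ge\varepsilon$, and let $c_j\in I_j$ be the last earlier index with $\delta_k^j<\eta$. Then

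$$\eta/\lambda\le\delta_k^j\le\lambda\varepsilon\qquad(c_j\le k\le c_j').\tag{5.1}$$

The parameter grows by a factor exceeding $\lambda^m$ between these indices. The stretch therefore contains more than $m$ successful iterations, and hence at least $m$ distinct iterates.

By (5.1) and the boundedness of $X'$, Lemma 3.1 applies to this stretch with a constant $K$ independent of $j$. Its points thus have the form

$$y_k^j=y_{c_j}^j+\delta_{c_j}^jz,\qquad z\in Z_K .$$

Each of its nonzero steps has length at least $\zeta\eta/\lambda$. By (W3), for large $j$ all these steps lie in $W$, and so do the vectors $z$.

Since $Z_K$ is finite, along a further subsequence the same distinct vectors $z_1,\dots,z_m$ occur, $y_{c_j}^j\to y$, and $\delta_{c_j}^j\to t>0$. By (W1) and (W2), the values $F(y+tz_i)$ coincide.

(b) Pass to a subsequence along which $Y_j$ converges in the Hausdorff metric to a compact set $Y_\infty\subset Y$. By (W1) and (W2), $F$ is constant on $Y_\infty$. For $z\in U$ define

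$$E(z)=\{d\in E\cap W:\nabla F(z)^Td=0\}.$$

Choose $y\in Y_\infty$ for which $E(y)$ has the fewest elements, and let $V$ be the span of $E(y)$.

Since $E$ is finite, there are $\varepsilon\in(0,r/2)$ and $c>0$ such that the closed ball $U_0$ of radius $2\varepsilon$ about $y$ lies in $U$ and

$$|\nabla F(z)^Td|\ge2c\|d\|\qquad\text{for }z\in U_0,\ d\in(E\cap W)\setminus E(y).\tag{5.2}$$

For $z\in Y_\infty\cap U_0$ this gives $E(z)\subset E(y)$, and minimality forces equality. Thus $\nabla F\perp V$ on $Y_\infty\cap U_0$. It remains to find infinitely many points of this set in $y+V$.

Fix $\varepsilon'\in(0,\varepsilon)$. For large $j$, $Y_j$ contains a point at distance $o(1)$ from $y$ and a point at distance at least $r/2$ from $y$. Follow the iterates from the first toward the second, forward or backward in $k$ as necessary. Stop at the first point $z_j$ with $\|z_j-y\|\ge\varepsilon'$. The step lengths tend uniformly to zero, so for large $j$ this polygonal path lies in $U_0$, and $\|z_j-y\|\to\varepsilon'$.

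By (5.2), (W1), and the mean value theorem, for large $j$ a step of the path along a vector in $(E\cap W)\setminus E(y)$ changes $F_j$ by at least $c$ times its length. Such steps have total length at most $v_j/c$. Together with (W3), this shows that the steps of the path that are not in $V$ have total length $o(1)$.

Any limit point $z$ of $\{z_j\}$ therefore lies in $Y_\infty\cap(y+V)$ and satisfies $\|z-y\|=\varepsilon'$. Different values of $\varepsilon'$ give different points. ∎

### 5.1. Proof of Theorem 4.1.

By Lemma 3.2 there are indices $a_j\to\infty$ with $\Delta_{a_j}\to0$ and $x_{a_j}\to x_*$, where $x_*$ is stationary. Take $R_j=1$, $F_j=F=f$, $U=D$, and $W=\mathbf R^n$. For any choice of $a_j'>a_j$, monotonicity gives

$$v_j=f(x_{a_j})-f(x_{a_j'})\le f(x_{a_j})-f(x_*)\to0 .$$

Thus (W1)–(W4) hold, and $Y\subset Y_*$.

If $\Delta_k\not\to0$, choose $a_j'$ with $\Delta_{a_j'}$ bounded away from zero. Proposition 5.1(a) gives, for each $m$, a set of $m$ points of $Y_*$ with differences in $tB\mathbf Q^n$. This proves (a).

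Under the hypotheses of (b), suppose $x_k\not\to x_*$. Choose $a_j'$ with $\|x_{a_j'}-x_*\|$ bounded away from zero. The infinite set given by Proposition 5.1(b) is flat. ∎

### 5.2. Proof of Theorem 4.2.

Part (a) follows from Theorem 4.1, with $X$ the closure of the set of iterates.

Part (b) is a dimension count. Polynomial perturbations are a standard device for this purpose; see [8]. Let $\mathcal P$ be the space of polynomials of degree at most $2N$. We need two facts.

First, an element of $\mathcal P$ can be given arbitrary values and gradients at distinct points $y_1,\dots,y_N$. Indeed, the product of $\prod_{l\ne i}\|x-y_l\|^2$ with an affine function has zero value and gradient at each $y_l$, $l\ne i$. Its value and gradient at $y_i$ can be chosen freely.

Second, let $O\subset\mathbf R^\sigma$ be open, and consider a system

$$T(w)p=\phi(w),\qquad w\in O,\quad p\in\mathcal P.\tag{5.3}$$

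Suppose each $T(w):\mathcal P\to\mathbf R^\nu$ is linear and onto, $T$ and $\phi$ are locally Lipschitz, and $\sigma<\nu$. Then the polynomials that solve (5.3) for some $w$ form a null set. To see this, near any $w$ solve for $\nu$ coefficients of $p$ in terms of $w$ and the remaining coefficients. The solutions lie in a locally Lipschitz image of an open set of dimension $\sigma+\dim\mathcal P-\nu<\dim\mathcal P$. Countably many such neighborhoods cover $O$.

Now suppose $f+p$ is constant on a commensurable set of $N$ points. These can be written $y_i=y+Az_i$ with $z_i\in\mathbf Q^n$, and for some $c$,

$$p(y_i)=c-f(y_i),\qquad i=1,\dots,N.\tag{5.4}$$

Fix one of the countably many tuples $(z_i)$. Let $w=(y,A,c)$ range over the open set where the $y_i$ are distinct. By the first fact, (5.4) is a system of the form (5.3), with $\sigma=n^2+n+1<N=\nu$.

Next suppose $f+p$ has a flat set of $N$ points, whose affine hull has dimension $m\in\{1,\dots,n\}$. Write the points as $y_i=y+At_i$, where $A\in\mathbf R^{n\times m}$ has rank $m$ and $t_i\in\mathbf R^m$. For some $c$,

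$$p(y_i)=c-f(y_i),\qquad A^T\nabla p(y_i)=-A^Tg(y_i),\qquad i=1,\dots,N.\tag{5.5}$$

Let $w=(y,A,t_1,\dots,t_N,c)$ range over the open set where $A$ has rank $m$ and the $y_i$ are distinct. Since $A^T$ is onto and $g$ is locally Lipschitz, this is again a system of the form (5.3), with

$$\sigma=n+nm+Nm+1<N+Nm=\nu .$$

The exceptional polynomials thus lie in a countable union of null sets, which proves (b).

For (c), smooth functions are dense in $C^1(\mathbf R^n)$, and by (b) each is a limit of members of $\mathcal G$. So $\mathcal G$ is dense.

A function $f\in C^1(\mathbf R^n)$ lies outside $\mathcal G$ exactly when one of the countably many systems (5.4), (5.5) has a solution $w$ with $p=0$. Write each parameter domain as a countable union of compact sets. The functions that admit a solution in a given compact set form a closed subset of $C^1(\mathbf R^n)$, as one sees by extracting a convergent subsequence of solutions. Hence the complement of $\mathcal G$ is a countable union of closed sets. ∎

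### 5.3. Proof of Theorem 4.3.

Translate the variables so that $x_*=0$. We begin with an error bound at unsuccessful iterations. For unconstrained problems with positive definite Hessian, a bound of this kind appears in [6].

**LEMMA 5.2.** *Let $0$ be a regular stationary point. There is $\kappa>0$ such that $\|x_k\|\le\kappa\Delta_k$ at every unsuccessful iteration with $\|x_k\|$ sufficiently small. Moreover, $0$ is an isolated stationary point.*

*Proof.* If the first claim fails, there are unsuccessful iterations $k_j$ with $r_j=\|x_{k_j}\|\to0$ and $\Delta_{k_j}/r_j\to0$. We may assume $x_{k_j}/r_j\to w\ne0$. Let $I=\{i:w_i\ne0\}$, and fix $i\in I$.

Each bound on the $i$th variable is either zero or at a fixed positive distance from zero. For large $j$, the $i$th component of $x_{k_j}$ is therefore at distance at least $|w_i|r_j/2$ from both bounds. So both core points along $e_i$ are feasible, and neither has a lower value than $x_{k_j}$.

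Consequently, $f$ attains its minimum over the segment between these two points at an interior point $\xi_j$. We have $g_i(\xi_j)=0$ and $\xi_j=r_jw+o(r_j)$. Letting $j\to\infty$ gives $g_i(0)=0$, and then dividing by $r_j$ gives $(Hw)_i=0$. Thus $I\subset J$ and $H_{II}w_I=0$, contrary to regularity.

If nonzero stationary points tended to $0$, the same argument would apply with those points in place of both $x_{k_j}$ and $\xi_j$. ∎

Set $\rho_k=\|x_k\|+\Delta_k$. Near a saddle point, decrease in $f$ does not by itself confine the iterates. The next proposition supplies the confinement.

**PROPOSITION 5.3.** *Under the hypotheses of Theorem 4.3, there is no sequence of intervals $I_j=\{a_j,\dots,a_j'\}$ for which $R_j=\max_{k\in I_j}\rho_k$ tends to zero and one of the following holds:*

$$\text{(a)}\quad\rho_{a_j}=o(R_j^2),\qquad\qquad\text{(b)}\quad\rho_{a_j}+\rho_{a_j'}=o(R_j).$$

*Proof.* Suppose such intervals exist. In both cases $\rho_{a_j}=o(R_j)$, so (W4) holds. Define

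$$\mu(x)=g(0)^Tx,\qquad h(x)=f(x)-f(0)-\mu(x),\qquad W=\{d:\mu(d)=0\}.$$

Stationarity gives

$$\mu(x)=\sum_{i\notin J}|g_i(0)|\,|x_i|\qquad(x\in\Omega).\tag{5.6}$$

We have $h(0)=0$ and $\nabla h(x)=Hx+o(\|x\|)$. After discarding finitely many $j$, (W1) therefore holds on the open ball of radius $2$, with $F_j(y)=h(R_jy)/R_j^2$ and $F=\psi$.

To verify (W3), choose $c>0$ with $|\mu(d)|\ge2c\|d\|$ for all $d\in E\setminus W$. For large $j$, $\|g(x)-g(0)\|\le c$ whenever $\|x\|\le R_j$. If $a_j\le k<a_j'$ and $s=x_{k+1}-x_k\notin W$, then

$$0>f(x_{k+1})-f(x_k)\ge\mu(s)-c\|s\|,$$

which forces $\mu(s)\le-2c\|s\|$. Moves in $W$ leave $\mu$ unchanged. Hence $\mu(x_k)$ is nonincreasing on $I_j$. Since it is nonnegative, the moves outside $W$ have total length at most $\mu(x_{a_j})/(2c)=o(R_j)$. This is (W3).

To verify (W2), we first note that

$$h(x_{a_j})=o(R_j^2),\qquad h(x_{a_j'})\ge-o(R_j^2).\tag{5.7}$$

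The first relation follows from $h(x)=O(\|x\|^2)$, and so does the second in case (b). In case (a) we use $f(x_k)\ge f(0)$, which holds because $0$ is a limit point. It gives

$$h(x_{a_j'})\ge-\mu(x_{a_j'})\ge-\mu(x_{a_j})=-o(R_j^2).$$

Moves in $W$ do not increase $h$. The other moves have total length $o(R_j)$ and take place where $\nabla h=O(R_j)$. So the increases of $h$ on $I_j$ sum to $o(R_j^2)$. The variation of $h$ is its net decrease plus twice this sum, and by (5.7) it is $o(R_j^2)$. This is (W2).

We now obtain a contradiction from each hypothesis of Theorem 4.3.

Suppose (i) holds, and let $y\in Y$. By (W2) and the first relation in (5.7), $\psi(y)=0$. Since $\mu(x_k)=o(R_j)$ uniformly on $I_j$, (5.6) gives $y\in\mathbf R^J$. Hence $y=0$, and so $\max_{I_j}\|x_k\|=o(R_j)$. The parameter can increase only at a successful iteration, and then $\Delta_{k+1}\le\lambda\|x_{k+1}-x_k\|/\zeta$. It follows that $\max_{I_j}\Delta_k=o(R_j)$ as well. This contradicts the definition of $R_j$.

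Suppose (ii) or (iii) holds. We claim that $\bar\delta_j\to0$. Under (ii) this follows from (W4). If it failed under (iii), Proposition 5.1(a) would give $2^n+1$ points $z\in\mathcal L\cap W$ on which

$$\psi(y+tz)=\psi(y)+t\,y^THz+t^2\psi(z)$$

is constant. These points lie in $\mathbf R^J$ by (R1), and $\psi$ agrees on them with an affine function. This contradicts (R3).

Since $\bar\delta_j\to0$, we have $\max_{I_j}\|y_k^j\|\to1$, while $y_{a_j}^j\to0$. Proposition 5.1(b) therefore applies. The difference $w$ of two distinct points of the resulting set satisfies

$$0\ne w\in V,\qquad Hw\perp V,$$

where $V$ is spanned by vectors in $E\cap W$. Under (iii), this contradicts (R1) and (R2). Under (ii), $V=\mathbf R^I$ for some $I\subset J$, and it contradicts regularity. ∎

We complete the proof of Theorem 4.3 in three steps.

*Step 1: $\rho_k\to0$.* With $K_0=\lambda+\max_{d\in E}\|d\|$, we have $\rho_{k+1}\le K_0\rho_k$. Since $0$ is a refined point, there are indices $a_j$ with $\rho_{a_j}\to0$. If $\limsup\rho_k>0$, then for large $j$ there is a first $a_j'>a_j$ with $\rho_{a_j'}\ge\rho_{a_j}^{1/3}$. For these intervals,

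$$\rho_{a_j}^{1/3}\le R_j\le K_0\rho_{a_j}^{1/3},$$

contrary to case (a) of Proposition 5.3.

*Step 2: there is $K_1$ such that $\rho_k\le K_1\rho_a$ whenever $k\ge a$.* Otherwise there are $a_j\to\infty$ with $\rho_{a_j}=o(R_j)$, where $R_j=\max_{k\ge a_j}\rho_k\to0$. By Step 1 we can choose $a_j'$ beyond an index attaining this maximum, with $\rho_{a_j'}\le\rho_{a_j}$. This contradicts case (b) of Proposition 5.3.

*Step 3: the rate.* Let $a$ be a sufficiently late unsuccessful iteration. With $K_2=K_1(1+\kappa)$, Lemma 5.2 and Step 2 give

$$\rho_k\le K_2\Delta_a\qquad(k\ge a).\tag{5.8}$$

Let $a'$ be the first later unsuccessful iteration with $\Delta_{a'}\le\theta\Delta_a$. It exists because $\Delta_k\to0$. For $a\le k\le a'$,

$$\theta^2\Delta_a\le\Delta_k\le K_2\Delta_a,\qquad\|x_k-x_a\|\le2K_2\Delta_a .$$

By Lemma 3.1, $a'-a\le m$ for an integer $m$ independent of $a$. Repeating this argument $i$ times and applying (5.8), we obtain $\rho_k\le K_2\theta^i\Delta_a$ for $k\ge a+im$. Thus $\rho_k=O(\gamma^k)$ with $\gamma=\theta^{1/m}$.

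Finally, $P$ is nonexpansive and $q(0)=0$, so

$$\|q(x_k)\|\le2\|x_k\|+\|g(x_k)-g(0)\|=O(\rho_k).\qquad∎$$

### 5.4. Proof of Corollary 4.4.

**LEMMA 5.4.** *At a regular stationary point, almost every scaling is nonresonant.*

*Proof.* We show that each failure of (R1)–(R3) places $b$ in the zero set of one of countably many nonzero polynomials.

For (R1), fix $z\in\mathbf Q^n\setminus\mathbf R^J$. Then $g(x_*)^TSz$ is a nonzero linear form in $b$.

For (R2), a nonzero subspace $V$ of the stated kind is the range of $SZ$, where $Z$ is a rational $n\times m$ matrix of rank $m$ whose rows outside $J$ vanish. Failure means $\det(Z^TSHSZ)=0$. Write $Z_I$ for the submatrix with rows $I$. By the Cauchy–Binet formula, the determinant equals

$$\sum_{|I|=|I'|=m}\det Z_I\,\det Z_{I'}\,\det H_{II'}\prod_{i\in I}b_i\prod_{i\in I'}b_i .$$

Choose $I\subset J$ with $\det Z_I\ne0$. The coefficient of $\prod_{i\in I}b_i^2$ is $(\det Z_I)^2\det H_{II}\ne0$.

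For (R3), fix a set $Z$ of $2^n+1$ points in $\mathbf Q^n\cap\mathbf R^J$. Suppose that for each $i\in J$ the function $z\mapsto z_i^2$ agreed on $Z$ with an affine function. By induction on the degree, every polynomial would then agree on $Z$ with a linear combination of the $2^n$ squarefree monomials. This is impossible, since every function on $Z$ is the restriction of a polynomial.

Hence there are $i\in J$ and weights $c_z$, $z\in Z$, with

$$\sum c_z=0,\qquad\sum c_zz=0,\qquad\sum c_zz_i^2\ne0 .$$

If $\psi$ agrees with an affine function on $SZ$, then $\sum c_z\psi(Sz)=0$. The coefficient of $b_i^2$ in this polynomial is $\frac12H_{ii}\sum c_zz_i^2\ne0$. ∎

Under the hypothesis of Corollary 4.4(a), the stationary points are isolated by Lemma 5.2, and so there are at most countably many. By Lemma 5.4, almost every scaling is nonresonant at all of them. Lemma 3.2 and Theorem 4.3 now give part (a).

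Part (b) is a perturbation argument of the kind used by Spingarn and Rockafellar [13]. Choose $I\subset\{1,\dots,n\}$, and fix each $x_i$ with $i\notin I$ at a finite bound. There are finitely many such choices. With $w$ ranging over the vectors that vanish on $I$, consider the $C^1$ map of $\mathbf R^{n+1}$ into itself given by

$$(x_I,w,\beta)\mapsto(w-g(x)-\beta x,\ \beta).$$

Suppose $x$ is a stationary point of the perturbed objective that is not regular. Let $I$ index the variables strictly between their bounds, and let $w$ be the perturbed gradient at $x$. Then $(v,\beta)$ is the image of $(x_I,w,\beta)$, and $-\beta$ is an eigenvalue of a principal submatrix of $\nabla^2f(x)$.

The triples with this last property form a closed set that contains finitely many $\beta$ for each $(x_I,w)$. This set is null by Fubini's theorem, and so is its image under a $C^1$ map. ∎

## 6. Examples of pattern search methods.

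We indicate how the results apply to the methods discussed in [10, section 6], under the hypotheses of [10, Theorem 4.2].

### 6.1. Coordinate search and the method of Hooke and Jeeves.

Coordinate search with one move per iteration and no expansions satisfies hypothesis (ii) of Theorem 4.3. If it has a regular refined point, it converges r-linearly, whatever the scaling and the order of polling. The same holds when a sweep through the coordinates counts as one iteration, since a sweep can be split into its individual moves.

The method of Hooke and Jeeves has bounded patterns if its pattern step is limited to a fixed multiple of $\Delta_k$. Theorem 4.2 and Corollary 4.4 apply to that version.

### 6.2. Evolutionary operation and multidirectional search.

In the forms given in [10], both methods use finitely many generating matrices, so their iterates converge for every $f\in\mathcal G$. For multidirectional search, which expands its steps, the condition $\Delta_k\to0$ had to be assumed in [10]. For $f\in\mathcal G$ it is now a conclusion.

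### 6.3. A resonant pattern.

Problem (2.1) shows that regularity in Corollary 4.4(a) cannot be weakened to strict complementarity and nonsingularity of $H_{JJ}$. Convergence fails there for a set of scalings of positive measure.

A variant shows that regularity alone does not suffice in Theorem 4.3. In (2.1), replace $z^2+yz$ by $(z-y)^2+\frac12y(z-y)$. The origin is now regular, with

$$H_{JJ}=\begin{pmatrix}1&-3/2\\-3/2&2\end{pmatrix}.$$

Take $b=(1,1,1,1)$ and add the directions $\pm(e_1+e_2)$. Try these first, and then the variables $r,t,y,z$.

Every trial step from $x(\Delta)$ still fails. The new terms vanish when $z=y$, so the cycle of section 2 recurs with $e_1+e_2$ in place of $e_1$. The origin is a refined point, but every $(y,y,0,0)$ with $0<y<1$ is a nonstationary limit point. Here (R2) fails for the span of $e_1+e_2$.

## 7. Conclusion.

For a generic continuously differentiable objective, bounded iterates and bounded patterns suffice for pattern search to converge to a single stationary point. If the stationary points are regular, the convergence is r-linear for almost every scaling. Both results rest on Proposition 5.1, which shows that a search can travel, or enlarge its steps, at negligible cost only when a level set has special structure.

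We have not shown that the limit is a local minimizer. The constants in Theorem 4.3 come from compactness arguments, so they do not give a worst-case complexity bound. It would be useful to estimate them in terms of the Hessian and the pattern, and to know how far the boundedness of the patterns can be relaxed.
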